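# Sharp Rates for Instrumental Variable Regression with Loose Links and Inhomogeneous Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax $L^2$ rate, up to logarithmic factors, in the Besov model for instrumental variable regression of Kim et al. (2025). Their upper and lower bounds agree only when the forward and reverse link exponents $\gamma_1\le\gamma_0$ coincide, and for inhomogeneous targets ($p<2$) they need an additional link condition. We remove both restrictions. When the exponents differ, the rate is governed by an effective degree of ill-posedness that exceeds both of them, and neither earlier bound is sharp. When $p<2$, the rate has a second, sparse regime. The optimal rate is attained by a two-stage estimator that learns one instrument for each cell of a multiscale partition of its possible errors. It needs polynomially many Stage 1 samples in general, and only as many as in Stage 2 under explicit conditions.

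## 1 Introduction

In nonparametric instrumental variable (NPIV) regression, an outcome $Y$, a treatment $X$ and an instrument $Z$ satisfy
$$Y=f_{\rm str}(X)+\xi,\qquad \mathbb E[\xi\mid Z]=0 .$$
Thus $Tf_{\rm str}=\mathbb E[Y\mid Z]$, where the operator $Tf=\mathbb E[f(X)\mid Z]$ is unknown. We observe $m$ copies of $(X,Z)$ and, independently, $n$ copies of $(Y,Z)$.

Kim et al. (2025) analyze the deep feature instrumental variable (DFIV) estimator of Xu et al. (2021) for $f_{\rm str}\in B^s_{p,q}([0,1]^{d_x})$. They assume that $T$ shrinks functions orthogonal to the splines of resolution $k$ by a factor $2^{-\gamma_1k}$ or smaller, and shrinks those splines by a factor no smaller than $2^{-\gamma_0k}$. Their $L^2$ bound (Theorem 3.5 there) matches their lower bound if $p\ge2$, $\gamma_0=\gamma_1$ and $T$ is maximally smoothing.

Two questions remain. What is the rate when $\gamma_0>\gamma_1$? And what is the rate when $p<2$, the case in which learned features are meant to help? Table 1 gives the answers. There,
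$$\Delta=d_x\Big(\frac1p-\frac12\Big)_+,\qquad \gamma_*=\gamma_0\,\frac{s-\Delta}{s-\Delta-(\gamma_0-\gamma_1)} .\tag{1}$$

**Table 1.** Exponent $\alpha$ in the mean squared error $n^{-\alpha}$, for large $m$. The earlier upper bound is shown under maximal smoothness. The first two rows assume $\gamma_0-\gamma_1<s-\Delta$. Formula (4) defines $\alpha$ in all cases.

| Regime | Kim et al., upper | Kim et al., lower | This paper, upper and lower |
|---|---|---|---|
| $p\ge2$ | $\frac{2(s-\gamma_0+\gamma_1)}{2s+2\gamma_0+d_x}\frac{s+\gamma_0}{s+\gamma_1}$ | $\frac{2s}{2s+2\gamma_1+d_x}$ | $\frac{2s}{2s+2\gamma_*+d_x}$ |
| $p<2$, $s\ge d_x/p$ | needs an extra link condition | same | $\frac{2s}{2s+2\gamma_*+d_x}\wedge\frac{s-\Delta}{s-\Delta+\gamma_*}$ |
| $p<2$, $s<d_x/p$, $\gamma_0=\gamma_1$ | needs an extra link condition | same | $\frac{2s}{2s+2\gamma_1+d_x}\wedge\frac{sp}{2\gamma_1+d_x}$ |

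**Our contributions.**

- We prove an upper bound for all $0<p\le\infty$ under the two original link conditions (Theorem 3.1). For $p\ge2$ its exponents are never worse than those of Kim et al. The exponent in $n$ is strictly better, except in the case where theirs was already known to be optimal.
- We prove a matching lower bound in $m\wedge n$, by constructing conditional distributions under which fine scales cancel coarse ones (Theorem 3.2). If $\gamma_0-\gamma_1$ reaches an explicit threshold, no polynomial rate is possible.
- We show that the extra link condition used for $p<2$ cannot hold when $\gamma_0=\gamma_1>0$. For $s>d_x/p$ we recover the separation from fixed-feature methods without it (Section 4).

We add one standard assumption, that the marginal densities are bounded above and below. We weaken subgaussian noise to bounded conditional variance. Section 2 defines the estimator, Section 3 states the bounds, and Section 5 outlines the proofs, which are given in full in the appendix.

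### 1.1 Comparison with Existing Works

**Rates for NPIV.** Chen and Reiss (2011) and Chen and Christensen (2018) establish the classical rates for homogeneous smoothness. Meunier et al. (2024) treat kernel IV under a lower link on the whole identified space, and note that the bounds of Kim et al. do not match for loose links. The reverse link here holds only on spline spaces, and $\gamma_*>\gamma_0$ shows that this difference affects the rate. Baquet and Van Bever (2026) allow general link functions, but use the same one in both directions. Kang et al. (2026) prove optimality of a neural estimator over Hölder classes, again with a common link exponent.

**Inverse problems over Besov balls.** For $\gamma_0=\gamma_1$, our exponents have precedents in white noise models. Donoho (1995) obtains dense and sparse rates for known operators with a wavelet–vaguelette decomposition. Hoffmann and Reiss (2008) do so for noisy self-adjoint elliptic operators. Del Álamo and Munk (2020) find the last exponent of Table 1, with $s=p=1$, for bounded functions of bounded variation. These analyses use operator structure that the link conditions do not supply. We know of no earlier occurrence of $\gamma_*$.

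**Techniques.** Testing convex cells goes back to Le Cam (1973) and Birgé (1983). Our Stage 2 is a polyhedral estimate in the sense of Juditsky and Nemirovski (2020), with contrasts learned from data. It is also related to adversarial moment methods (Dikkala et al., 2020) and split-sample IV (Angrist and Krueger, 1995). The lower bound in $m$ uses the operator perturbation idea of Efromovich and Koltchinskii (2001). The new ingredients are the chaining argument of Appendix C.3 and the operators of Appendix D.

## 2 Background and Algorithm

### 2.1 Instrumental Variable Regression

Let $X\in[0,1]^{d_x}$ and $Z\in[0,1]^{d_z}$ have laws $\mathcal P_X,\mathcal P_Z$. Call the two samples $\mathcal D_1,\mathcal D_2$, and put $N=m\wedge n\ge3$ and $L=\log N$. The norms $\|\cdot\|_t$ refer to Lebesgue measure, and $\|\cdot\|=\|\cdot\|_2$. Implicit constants depend only on the model parameters and on a fixed constant $C$.

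**Assumption 1.** $\mathcal P_X$ and $\mathcal P_Z$ have densities with values in $[1/C,C]$, and $\operatorname{Var}(Y\mid Z)\le C$.

**Assumption 2.** $\|f_{\rm str}\|_{B^s_{p,q}}\le1$ and $\|f_{\rm str}\|_\infty\le C$, where $0<p,q\le\infty$ and $s>\Delta$.

Fix an integer $r>s$. Let $V_j$ be the span of the tensor product B-splines $\omega_{j\ell}$ of degree $r$ and mesh $2^{-j}$ that do not vanish on the cube. These are nonnegative and sum to one. The spaces $V'_k$ on the instrument domain are defined likewise, with a sufficiently large degree.

### 2.2 Two-Stage Regression with Maximin Instruments

The estimator uses a compact class $\mathcal F_x$ of splines with bounded Besov norm, and a compact, convex, symmetric class $\mathcal F_z$ of functions of $z$. Both are finite-dimensional. For a radius $\bar\rho$, let
$$\mathcal H=\{f-f':\ f,f'\in\mathcal F_x,\ \|f-f'\|\le\bar\rho\}.$$
For $M=1,2,4,\dots,M_*$ we fix a finite partition $\mathscr C_M$ of $\mathcal H$ and a tolerance $\tau_M$. These choices are deterministic and are specified in Appendix C.1. Split $\mathcal D_1$ into halves with empirical means $\hat{\mathbb E}_1,\hat{\mathbb E}_2$.

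**Stage 1.** For each cell $\mathcal C\in\mathscr C_M$, learn the instrument that best detects all errors in that cell:
$$\hat u_{\mathcal C}\in\operatorname*{arg\,max}_{u\in\mathcal F_z}\ \inf_{h\in\mathcal C}\ \hat{\mathbb E}_1[u(Z)h(X)].\tag{2}$$

**Stage 2.** Let $\hat y_{\mathcal C}$ be a median-of-means estimate of $\mathbb E[\hat u_{\mathcal C}(Z)Y]$ from $\mathcal D_2$. Return
$$\hat f\in\operatorname*{arg\,min}_{f\in\mathcal F_x}\ \max_M\max_{\mathcal C\in\mathscr C_M}\ \tau_M^{-1}\big|\hat y_{\mathcal C}-\hat{\mathbb E}_2[\hat u_{\mathcal C}(Z)f(X)]\big|.\tag{3}$$

Both objectives are continuous on compact sets, so measurable optimizers exist.

**Remark 2.1.** This is not the least-squares DFIV estimator. It uses the model parameters, and we make no claim of computational efficiency. Its output can be taken to be a network: by Theorem B.8 of Kim et al., $\hat f$ is within $O(\rho)$ in $L^2$ of a sigmoid network of constant depth and width $O(\rho^{-d_x/s})$.

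## 3 Theoretical Analysis

### 3.1 Link and Smoothness Conditions

The following are Assumptions 3–5 of Kim et al.

**Assumption 3 (links).** There are $\gamma_0\ge\gamma_1\ge0$ such that, for every $k$,
$$\|Tf\|\le C2^{-\gamma_1k}\|f\|\ \text{ if } f\perp V_k\text{ in }L^2(\mathcal P_X),\qquad \|f\|\le C2^{\gamma_0k}\|Tf\|\ \text{ if } f\in V_k .$$

**Assumption 4 (smoothness of $T$).** $\|Tf\|_{B^{s'}_{p',q'}}\le C\|f\|_{B^s_{p,q}}$, where $s'>d_z(1/p'-1/2)_+$.

If $p<1$ we take $p'\ge1$. This can always be arranged, since $B^{s'}_{p',q'}\hookrightarrow B^{s'-d_z(1/p'-1)}_{1,q'}$ for $p'<1$. Lemma 3.2 of Kim et al. shows that $s'/d_z\le(s+\gamma_0)/d_x$, and the case of equality is called *maximal smoothness*.

We normalize the exponents by dimension:
$$a=\frac s{d_x},\quad b_i=\frac{\gamma_i}{d_x},\quad g=b_0-b_1,\quad \delta=\Big(\frac1p-\frac12\Big)_+,\quad a'=\frac{s'}{d_z},\quad \delta'=\Big(\frac1{p'}-\frac12\Big)_+ .$$
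The normalized $L^2$ smoothness of a bounded Besov function is $\bar a=\max\{a-\delta,\ a(p\wedge2)/2\}$. Define
$$\alpha=\frac2{2+\Lambda},\qquad \Lambda=\sup_{\mu,\nu\ge0}\big\{\mu+2b_0\nu:\ a\mu\le1,\ \ \delta\mu+(a-\delta-g)\nu\le1,\ \ (\bar a-g)\nu\le1\big\}.\tag{4}$$
Then $\alpha>0$ exactly when $g<\bar a$. Appendix E derives the values in Table 1 from (4).

### 3.2 Upper and Lower Bounds

**Theorem 3.1 (upper bound).** *Let Assumptions 1–4 hold with $g<\bar a$, and put*
$$\theta=\frac{\bar a-g}{\bar a+b_1},\qquad \beta_1=\frac{2\theta a'}{2a'+1-2\theta(a'-\delta')},\qquad \beta_2=\frac{2(\bar a-g)}{1+2b_1}.$$
*There is a constant $A$, depending only on the model parameters, such that the estimator (3) satisfies*
$$\mathbb E\|\hat f-f_{\rm str}\|^2_{L^2(\mathcal P_X)}\lesssim L^A\big(N^{-\alpha}+m^{-\beta_1}+m^{-\beta_2}\big).$$

For $p\ge2$, the bound of Kim et al. is, up to logarithms,
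$$m^{-2(a-g)/(2a+2b_1+1)}+N^{-2\theta a'/(2a'+1)}.$$
Our $\beta_2$ strictly exceeds the first exponent, and $\beta_1$ strictly exceeds the second. Also $\alpha=2\theta a_*/(2a_*+1)$ with $a_*=(s+\gamma_*)/d_x\ge a'$. Equality holds only under maximal smoothness with $\gamma_0=\gamma_1$.

Let $\mathcal R_{m,n}$ be the minimax mean squared error over all laws satisfying Assumptions 1–4.

**Theorem 3.2 (lower bound).** *Let $C$ be sufficiently large. Then $\mathcal R_{m,n}\gtrsim L^{-2-2/q}N^{-\alpha}$ in each of the following cases:*

*(i) $\gamma_1>0$ and $(a',p',q')=(b_1,2,\infty)$.*

*(ii) $\gamma_1>d_x$, either $p\ge1$ or $s\ge d_x/p$, and $(a',p',q')=(a+b_0,p,q)$.*

*Moreover, if $\gamma_0=\gamma_1$ and $\mathcal P_X$ is uniform, the bound with $n$ in place of $N$ holds for every fixed, known $T$ satisfying Assumption 3.*

Case (ii) is maximal smoothness. Both cases extend to any Besov space $B^{s'}_{p',q'}$ into which the stated one embeds, since this enlarges the model.

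**Corollary 3.3 (minimax rate).** *In case (i), case (ii) or these extensions, let $g<\bar a$. Up to powers of $L$,*
$$\mathcal R_{m,n}\asymp(m\wedge n)^{-\alpha}\qquad\text{whenever } m^{\beta_1\wedge\beta_2}\ge(m\wedge n)^{\alpha}.$$
*Under maximal smoothness with $p'=p$, this condition holds for all $m,n$ if $s-\Delta-(\gamma_0-\gamma_1)\ge d_x/2$, or if $\gamma_0=\gamma_1$ and $p\ge1$.*

For example, take $d_x=d_z=1$, $p=q=p'=q'=2$, $s=\gamma_1=2$, $\gamma_0=3$, $s'=5$ and $m=n$. The earlier bounds place the minimax exponent in $[2/9,4/9]$. Here $\gamma_*=6$, and the exponent is $4/17$.

## 4 Separation with Fixed-feature IV

For $p<2$, Kim et al. use an extended reverse link condition (their Assumption 6). For some $C^*>1$, it requires $\|f\|\lesssim2^{\gamma_0k}\|Tf\|$ for every combination $f$ of $O(2^{kd_x})$ B-splines of resolution at most $\lceil C^*k\rceil$.

**Proposition 4.1.** *Under Assumptions 1 and 3, this condition forces $\gamma_0\ge C^*\gamma_1$.*

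*Proof.* Let $j=\lceil C^*k\rceil$. A cubical array of $t^{d_x}$ adjacent interior B-splines of resolution $j$ meets at most $(t/2+O(1))^{d_x}$ B-splines of resolution $j-1$. For a large constant $t$, some nonzero combination $f$ of the former is therefore orthogonal to $V_{j-1}$. Then $2^{-\gamma_0k}\|f\|\lesssim\|Tf\|\lesssim2^{-\gamma_1j}\|f\|$. Let $k\to\infty$. ∎

Hence the optimality statement in their Corollary 4.2, which assumes $\gamma_0=\gamma_1$, covers no such operator with $\gamma_1>0$. By Theorem 3.2, its rate is unattainable when $s<(2\gamma_1+d_x)\delta$.

The separation itself survives. Let $p<2$, $s>d_x/p$ and $\gamma_0=\gamma_1$. Their Theorem 4.1 shows that estimators linear in the outcomes have worst-case risk at least of order
$$n^{-2(s-\Delta)/(2(s-\Delta)+2\gamma_1+d_x)}.$$
Both exponents in the second row of Table 1 are strictly larger. So (3) beats every linear estimator by a power of $n$, provided $m\ge n$ and $m^{\beta_1\wedge\beta_2}\ge n^\alpha$.

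## 5 Proof Sketch

The link conditions bound $\|v\|$ in terms of $\|Tv\|$ and the fine-scale part of $v$. Kim et al. apply such a bound once, to the whole error. This pairs the largest noise level with the largest fine-scale part, and loses a power of $n$.

We apply it to increments. The partition $\mathscr C_M$ has $\exp(\widetilde O(M))$ cells, so all its moment conditions can be checked to precision about $\sqrt{M/N}$. If an error $h$ passes the check for its cell, the minimax theorem gives a point $h_M$ in the convex hull of that cell with $\|Th_M\|$ of this order. As $M$ grows, $h_M-h_{M/2}$ has a larger image under $T$ but a smaller fine-scale part. The program (4) identifies the worst increment.

For the lower bound, we link $M$ coarse functions to finer ones through a discrete difference across resolutions. The image of each sum telescopes, and only its finest term remains. The resulting signed operator is then embedded in a conditional expectation by a reflection argument.

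## 6 Conclusion

Unequal link exponents and spatial inhomogeneity both change the minimax rate of NPIV regression, and the linear program (4) accounts for both. Three questions remain open here: whether the terms $m^{-\beta_1},m^{-\beta_2}$ are sharp when they dominate, whether case (ii) of Theorem 3.2 holds without its restrictions on $\gamma_1,p,s$, and whether least-squares DFIV attains the exponent $\alpha$.

# Appendix

## A Table of Symbols

| Symbol | Meaning |
|---|---|
| $J_j$ | $2^{jd_x}$, of the order of $\dim V_j$ |
| $\Pi_j$ | orthogonal projection onto $V_j$ in $L^2(\mathcal P_X)$, with $\Pi_{-1}=0$ |
| $P_j,\ P'_k$ | Lebesgue-orthogonal projections onto $V_j,\ V'_k$ |
| $Q_j$ | $P_j-P_{j-1}$, with $P_{-1}=0$ |
| $w(J,M)$ | $\min\{J^{-(a-\delta)}M^{-\delta},\ J^{-\bar a}\}$ |
| $\lessapprox$ | inequality up to a constant times a power of $L$, neither depending on $A$ |

We may assume throughout that $N$ exceeds a large constant.

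## B Spline Approximation

We use two results of DeVore and Popov (1988). For $0<t\le\infty$,
$$\Big\|\sum_\ell c_\ell\omega_{j\ell}\Big\|_t\asymp J_j^{-1/t}\|c\|_{\ell^t},\tag{5}$$
and, since $r>s$,
$$\|f\|_{B^s_{p,q}}\asymp\inf\Big\{\big\|(J_j^a\|f_j\|_p)_j\big\|_{\ell^q}:\ f=\sum_jf_j,\ f_j\in V_j\Big\}.\tag{6}$$
By (5), $\|v\|_{t'}\lesssim J_j^{1/t-1/t'}\|v\|_t$ for $v\in V_j$ and $t\le t'$. As $a>\delta$, the series in (6) converges in $L^2$. The same facts hold on the instrument domain.

**Lemma B.1.** *The operators $\Pi_j$ are uniformly bounded on $L^t$ for $1\le t\le\infty$, and*
$$\big\|(J_j^a\|(\Pi_j-\Pi_{j-1})f\|_p)_j\big\|_{\ell^q}\lesssim\|f\|_{B^s_{p,q}}.$$
*The same holds for $P_j$.*

*Proof.* The Gram matrix of the functions $J_j^{1/2}\omega_{j\ell}$ has eigenvalues of order one, and its entries vanish for $|\ell-\ell'|_\infty>r$. By a Neumann series, the entries of its inverse decay exponentially in $|\ell-\ell'|$ (Demko et al., 1984). Hence, for every $t>0$,
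$$\|\Pi_jv\|_t\lesssim J_j^{1-1/t}\Big\|\Big(\int\omega_{j\ell}|v|\Big)_\ell\Big\|_{\ell^t}.$$
For $t\ge1$, Hölder's inequality bounds the right side by a multiple of $\|v\|_t$.

For $p<1$ and $v=\sum_ic_i\omega_{ki}$ with $k\ge j$, the sequence above has $\ell^p$ norm $O(J_k^{-1}\|c\|_{\ell^p})$. Thus, for all $p$ and $v\in V_k$,
$$\|\Pi_jv\|_p\lesssim(J_k/J_j)^{(1/p-1)_+}\|v\|_p .$$
Apply this to $(\Pi_j-\Pi_{j-1})f=\sum_{k\ge j}(\Pi_j-\Pi_{j-1})f_k$. Since $a>(1/p-1)_+$, the discrete Hardy inequality gives the claim. ∎

**Lemma B.2.** *Suppose $\|h\|_{B^s_{p,\infty}}+\|h\|_\infty\lesssim1$. Then $\|Q_jh\|_\infty\lesssim1$ and $\|Q_jh\|\lesssim J_j^{-\bar a}$.*

*If $\bar\jmath+\log M\lesssim L$, any set of such functions in $V_{\bar\jmath}$ has a partition into $\exp(O(ML^2))$ cells such that*
$$\|Q_j(h-h')\|\lesssim\min\{M^{-a},w(J_j,M)\}\quad\text{for all } j,\tag{7}$$
*whenever $h,h'$ lie in the closed convex hull of one cell.*

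*Proof.* Lemma B.1 gives $\|Q_jh\|_p\lesssim J_j^{-a}$ and $\|Q_jh\|_\infty\lesssim1$. This proves the first claim for $p\ge2$. For $p<2$, use $\|v\|\lesssim J_j^\delta\|v\|_p$ and $\|v\|^2\le\|v\|_p^p\|v\|_\infty^{2-p}$.

The coefficients of $Q_jh$ in the basis $J_j^{1/2}\omega_{j\ell}$ have $\ell^{p\wedge2}$ norm $O(J_j^{-(a-\delta)})$. If $J_j\le M$, keep them all. Otherwise keep the $M$ largest. The rest then have $\ell^2$ norm $O(J_j^{-(a-\delta)}M^{-\delta})$, which is also $O(M^{-a})$.

Round the retained coefficients to a sufficiently fine grid of mesh $e^{-O(L)}$. There are $e^{O(ML)}$ outcomes at each of $O(L)$ levels. Grouping functions by outcome, and using the first claim, gives (7). The bound passes to closed convex hulls because its left side is a seminorm of $h-h'$. ∎

The next inequality is the truncation argument of Kim et al.

**Lemma B.3.** *For all $v\in L^2$ and $k\ge0$, we have $\|v\|\lesssim J_k^{b_0}\|Tv\|+J_k^g\|v-P_kv\|$.*

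*Proof.* By the two link conditions,
$$\|\Pi_kv\|\lesssim J_k^{b_0}\|T\Pi_kv\|\lesssim J_k^{b_0}\big(\|Tv\|+J_k^{-b_1}\|v-\Pi_kv\|\big).$$
Also $\|v-\Pi_kv\|\lesssim\|v-P_kv\|$ by Assumption 1. ∎

## C Proof of Theorem 3.1

### C.1 Constructing the Classes

Set
$$\rho^2=L^A(N^{-\alpha}+m^{-\beta_1}+m^{-\beta_2}),\qquad\epsilon=\rho^{1/\theta},\qquad\bar\rho=L^{A_0}\rho .$$
The constant $A_0$ is fixed in C.3, and $A$ is chosen after it. For large $N$ we have $N^{-1/2}\le\rho<1$. Also $\epsilon\le\rho$, since $1/\theta=1+b_0/(\bar a-g)$.

Choose levels $\bar\jmath$ and $k_1$ with
$$\bar J:=J_{\bar\jmath}\asymp\rho^{-1/(\bar a-g)},\qquad K:=2^{k_1d_z}\asymp\epsilon^{-1/a'}\rho^{-2\delta'/a'},$$
and put $D=1+K\rho^2+\bar J^{1-2\bar a}$. Substitution gives
$$\epsilon\asymp\bar J^{-\bar a-b_1},\qquad \epsilon^{-2}K\rho^2\asymp\rho^{-2/\beta_1},\qquad \epsilon^{-2}\bar J^{1-2\bar a}\asymp\rho^{-2/\beta_2}.$$
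The points $(1/a,0)$ and $(0,1/(\bar a-g))$ are feasible in (4), so $\Lambda\ge1/a$ and $\alpha\le\theta$. Therefore, with $A'=A/\max\{\alpha,\beta_1,\beta_2\}$,
$$N\ge L^{A'}\rho^{-2-\Lambda},\qquad m\epsilon^2\gtrsim L^{A'}D,\qquad m\gtrsim L^{A'}K.\tag{8}$$

**Structural class.** Let
$$\mathcal F_x=\{f\in V_{\bar\jmath}:\ \|f\|_{B^s_{p,\infty}}\vee\|f\|_\infty\le C_W\}.$$
For a large constant $C_W$, Lemma B.1 and (6) show that it contains $f^\circ=\Pi_{\bar\jmath}f_{\rm str}$. Lemma B.2 and the forward link give
$$\|f^\circ-f_{\rm str}\|\lesssim\bar J^{-\bar a}\lesssim\rho,\qquad\|T(f^\circ-f_{\rm str})\|\lesssim\epsilon.\tag{9}$$

Let $M_*$ be the largest power of two not exceeding $\rho^{-1/a}$. Take $\mathscr C_M$ from Lemma B.2, and set $\tau_M=L\sqrt{M/N}+\epsilon$. For $\mathcal C\in\mathscr C_M$, the median of means uses $\lceil C_0ML^2\rceil$ blocks, where $C_0$ is a large constant. By (8), this number is at most $n$.

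**Instrument class.** For $h\in V_{\bar\jmath}$, Lemma B.1 and (6) give $\|h\|_{B^s_{p,q}}\lesssim L^{1/q}\|h\|_{B^s_{p,\infty}}$. So, for a suitable constant $C'$, the operator $T$ maps $\mathcal H$ into
$$\mathcal B=\{F:\ \|F\|_{B^{s'}_{p',\infty}}\le C'L^{1/q},\ \|F\|_\infty\le C'\}.$$
It also maps the convex hull of the compact set $\mathcal H$ into $\mathcal B$. Indeed, $\mathcal H$ is convex if $p\ge1$, and otherwise $p'\ge1$ and $\mathcal B$ is convex.

For a sufficiently large level $\bar k\asymp L$, every $F\in\mathcal B$ satisfies $\|F-P'_{\bar k}F\|\le\epsilon$. Apply Lemma B.2 on the instrument domain to $L^{-1/q}P'_{\bar k}\mathcal B$, with $M=\lceil K\rho^2\rceil$. Since $K^{-(a'-\delta')}(K\rho^2)^{-\delta'}\asymp\epsilon$, the set $\{F-P'_{k_1}F:F\in\mathcal B\}$ contains an $L^2$ net $\mathcal N$ of radius $\lessapprox\epsilon$ with $\log|\mathcal N|\lesssim DL^2$. Its elements are uniformly bounded by Lemma B.1. Define
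$$\mathcal G_1=\{u\in V'_{k_1}:\|u\|\le1\},\qquad\mathcal G_2=\Big\{\pm\frac v{\|v\|\vee\epsilon}:v\in\mathcal N\Big\},\qquad\mathcal F_z=\operatorname{conv}(\mathcal G_1\cup\mathcal G_2).$$
Every $u\in\mathcal F_z$ has $\|u\|\le1$.

**Lemma C.1.** *For $F\in\mathcal B$, we have $\|F\|\lessapprox\max_{u\in\mathcal F_z}\mathbb E[u(Z)F(Z)]+\epsilon$.*

*Proof.* Call the maximum $\zeta\ge0$. Write $F=P'_{k_1}F+v+e$ with $v\in\mathcal N$ and $\|e\|\lessapprox\epsilon$. We may assume $\|F\|\ge\|e\|\vee\epsilon$, so that $\|v\|\vee\epsilon\le2\|F\|$. Then
$$\|F\|^2\lesssim\mathbb E[F^2]\le3\|F\|\zeta+C\|F\|\|e\|.\qquad∎$$

### C.2 Bounding Stage 1 Deviations

Let $\hat{\mathbb E}$ be the mean of $m'$ i.i.d. copies of $W$. We need a self-normalized inequality of the type in Bercu and Touati (2008): for $v,x>0$,
$$\Pr\Big(|(\hat{\mathbb E}-\mathbb E)W|>\sqrt{2vx/m'},\ \ \hat{\mathbb E}W^2+\mathbb EW^2\le v\Big)\le2e^{-x}.\tag{10}$$
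Indeed, $e^{t-t^2/2}\le1+t+t^2/2$ gives $\mathbb Ee^{\lambda W-\lambda^2W^2/2}\le e^{\lambda\mathbb EW+\lambda^2\mathbb EW^2/2}$. Markov's inequality with $\lambda=\pm\sqrt{2x/(m'v)}$ then proves (10).

We also use the matrix Bernstein inequality (Tropp, 2012). Let $W$ be a $d_1\times d_2$ matrix with $\|W\|_{\rm op}\le B$ and $\|\mathbb EWW^\top\|_{\rm op}\vee\|\mathbb EW^\top W\|_{\rm op}\le v$. Then, with probability at least $1-(d_1+d_2)e^{-x}$,
$$\|(\hat{\mathbb E}-\mathbb E)W\|_{\rm op}\lesssim\sqrt{vx/m'}+Bx/m'.$$

**Lemma C.2.** *Fix $A_0$ and take $A$ large enough. With probability $1-O(1/N)$, for $i=1,2$, all $u\in\mathcal F_z$ and all $h\in\operatorname{conv}\mathcal H$,*
$$\hat{\mathbb E}_i[u^2]\lesssim1,\qquad|(\hat{\mathbb E}_i-\mathbb E)[u(Z)h(X)]|\le\epsilon .$$

*Proof.* By convexity, it suffices to treat $u\in\mathcal G_1\cup\mathcal G_2$ and $h\in\mathcal H$.

*The class $\mathcal G_1$.* We argue as in Chen and Christensen (2018). Let $\Phi(z)$ and $\Omega_j(x)$ be the vectors of B-splines of $V'_{k_1}$ and $V_j$, multiplied by $K^{1/2}$ and $J_j^{1/2}$. Their second moment matrices have bounded norm, $|\Phi|^2\le K$, and $|\Omega_j|^2\le J_j$. Matrix Bernstein and (8) give $\|\hat{\mathbb E}_i\Phi\Phi^\top\|_{\rm op}\lesssim1$ and
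$$\|(\hat{\mathbb E}_i-\mathbb E)\Phi\Omega_j^\top\|_{\rm op}\lesssim\sqrt{(K+J_j)L/m}\qquad(j\le\bar\jmath),$$
with the required probability. Since $\|Q_jh\|\lesssim\min\{\bar\rho,J_j^{-\bar a}\}$, summing over $j$ shows that the deviation is $\lessapprox L^{A_0}\sqrt{D/m}$.

*The class $\mathcal G_2$.* Here $u^2\lesssim\epsilon^{-2}$. Scalar Bernstein and a union bound give
$$\hat{\mathbb E}_i[u^2]\lesssim1+DL^2/(m\epsilon^2)\lesssim1 .$$

Write $Q_jh=\sum_\ell c_\ell\omega_{j\ell}$. By (5) and Lemma B.2, $\|c\|_{\ell^\infty}\lesssim1$ and $\|c\|_{\ell^2}^2\lesssim J_j^{1-2\bar a}\le D$. Split $c$ into $O(L)$ pieces according to $t/2<|c_\ell|\le t$, for dyadic $t$ with $J_j^{-1/2}\lesssim t\lesssim1$. Put all smaller entries in the last piece.

Each piece has $O(D/t^2)$ nonzero entries. It is therefore a convex combination of vectors with entries in $\{0,\pm t\}$ and that sparsity. There are $\exp(O(LD/t^2))$ such vectors, and each defines a spline $v$ with $\|v\|_\infty\le t$. Thus $\hat{\mathbb E}_i[u^2v^2]+\mathbb E[u^2v^2]\lesssim t^2$.

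By (10) and a union bound over $j,t,u,v$, with the required probability,
$$|(\hat{\mathbb E}_i-\mathbb E)[uv]|\lesssim t\sqrt{(DL^2+LD/t^2)/m}\lesssim L\sqrt{D/m}.$$
Summing over pieces and levels gives a deviation $\lessapprox\sqrt{D/m}$. By (8), both deviation bounds are at most $\epsilon$ when $A$ is large. ∎

### C.3 Putting Things Together

**The error passes every test.** Condition on the first half of $\mathcal D_1$, which fixes the instruments. Since $\mathbb E[\hat u_{\mathcal C}^2Y^2]\lesssim1$, Chebyshev's and Hoeffding's inequalities show that a median of $B$ block means has error $O(\sqrt{B/n})$ with probability at least $1-e^{-B/8}$.

Apply also (10) to $W=\hat u_{\mathcal C}f^\circ$ with $x=C_0ML^2$, and take a union bound over all cells. Together with (9) and Lemma C.2, this gives, with probability $1-O(1/N)$,
$$|\hat y_{\mathcal C}-\hat{\mathbb E}_2[\hat u_{\mathcal C}f^\circ]|\lesssim\tau_M\quad\text{for all } M\text{ and }\mathcal C\in\mathscr C_M .$$
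We work on this event and that of Lemma C.2. By (3), the same bounds hold for $\hat f$.

Let $h=t(\hat f-f^\circ)$, where $t\in(0,1]$ is chosen so that $\|h\|=\min\{\|\hat f-f^\circ\|,\bar\rho\}$. As $t\mathcal F_x\subset\mathcal F_x$, we have $h\in\mathcal H$. Moreover,
$$|\hat{\mathbb E}_2[\hat u_{\mathcal C}h]|\lesssim\tau_M\quad\text{for all } M\text{ and }\mathcal C\in\mathscr C_M.\tag{11}$$

**Each cell containing $h$ has a point with small image.** Let $\mathcal C\in\mathscr C_M$ contain $h$. The infimum in (2) is unchanged if $\mathcal C$ is replaced by its closed convex hull. By the bilinear minimax theorem, that hull contains a point $h_M$ with
$$\max_{u\in\mathcal F_z}\hat{\mathbb E}_1[uh_M]=\inf_{h'\in\mathcal C}\hat{\mathbb E}_1[\hat u_{\mathcal C}h']\le\hat{\mathbb E}_1[\hat u_{\mathcal C}h].$$
Lemma C.2 and (11) give $\max_u\mathbb E[u\,Th_M]\lesssim\tau_M$. Lemma C.1 then gives $\|Th_M\|\lessapprox\tau_M$.

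**Chaining.** Put $h_{1/2}=0$ and $v_M=h_M-h_{M/2}$. Then $\|Tv_M\|\lessapprox\tau_M$. For $M\ge2$, comparing both $h_M$ and $h_{M/2}$ with $h$ in (7) and summing over levels gives
$$\|v_M-P_kv_M\|\lesssim w(J_k,M).$$
For $M=1$ this follows from the first claim of Lemma B.2, since $w(J,1)=J^{-\bar a}$. By Lemma B.3, for every real $J\ge1$,
$$\|v_M\|\lessapprox J^{b_0}\big(\sqrt{M/N}+\epsilon\big)+J^gw(J,M).\tag{12}$$

The last term equals $M^{-\delta}\ge\rho$ at $J=1$, and tends to zero as $J\to\infty$. Choose $J$ so that it equals $\rho$, and write $M=\rho^{-\mu}$, $J=\rho^{-\nu}$. Then $(\mu,\nu)$ is feasible in (4). Hence, by (8),
$$J^{b_0}\sqrt{M/N}\le\rho^{-\Lambda/2}N^{-1/2}\le\rho,\qquad J^{b_0}\epsilon\le\rho^{-b_0/(\bar a-g)+1/\theta}=\rho .$$
So $\|v_M\|\lessapprox\rho$. There are $O(L)$ values of $M$, and (7) gives $\|h-h_{M_*}\|\lesssim LM_*^{-a}\lesssim L\rho$.

It follows that $\|h\|\lesssim L^{A_1}\rho$ for a constant $A_1$ that depends on neither $A_0$ nor $A$. Take $A_0=A_1+1$. For large $N$ we obtain $\|h\|<\bar\rho$, and therefore $\|\hat f-f^\circ\|<\bar\rho$. Now apply (9). On the exceptional event the loss is bounded, so it contributes $O(1/N)=O(\rho^2)$. The theorem follows after renaming $A+2A_0$ as $A$. ∎

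## D Proof of the Minimax Lower Bound

We prove Theorem 3.2 using laws with uniform marginals. *Even* and *odd* refer to reflection of the first coordinate about $1/2$.

### D.1 The Hypotheses

The dimension count in Proposition 4.1 gives a fixed, compactly supported spline orthogonal to all splines of the next coarser resolution. Dilate it, translate it into one half of the cube, and antisymmetrize. For every sufficiently large $j$, this yields $\gtrsim J_j$ odd functions in $V_j\ominus V_{j-1}$, which we call *bumps*. They have unit $L^2$ norm, disjoint supports of volume $\asymp J_j^{-1}$, and $L^t$ norms $\asymp J_j^{1/2-1/t}$.

Distinct bumps are orthonormal, also across levels. A *block of size $G$* is the sum of $G$ bumps of one level, divided by $\sqrt G$. The same construction applies on the instrument domain.

If $g<\bar a$, take a maximizer $(\mu,\nu)$ of (4) with $\nu$ as large as possible. In this appendix, put
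$$\rho=N^{-\alpha/2},\qquad M_0=\rho^{-\mu},\qquad J^+=\rho^{-\nu},$$
and define $J^-$ by $w(J^-,M_0)=\rho$. Since $w(M_0,M_0)=M_0^{-a}\ge\rho$, we have $J^-\ge M_0$. Maximality of $\nu$ gives $J^-\le J^+$. If $g\ge\bar a$, put instead $\rho=M_0=J^-=1$ and $J^+=N^{1/(2b_0)}$.

Let $M=\lceil M_0\rceil$. Let $j_\pm$ be the least levels with $J_{j_\pm}\ge C_1J^\pm$, for a large constant $C_1$. For $j_-\le j\le j_+$, set
$$w_j=w(J_j,M),\qquad\epsilon_j=\rho J_j^{-b_0}.$$
Then $j_+\lesssim L$ and $\rho M^a\lesssim1$, and
$$\sum_jw_j^2\asymp\rho^2,\qquad \epsilon_j/w_j\lesssim J_j^{-b_1},\qquad\epsilon_{j_+}^2/M\asymp1/N.\tag{13}$$
The first relation holds because $w_j$ decays geometrically. The second says that $J_j^gw_j\gtrsim\rho$. This is true at $j_\pm$, and hence between them, because $\log(J_j^gw_j)$ is concave in $j$. The third follows from $\rho^{2+\Lambda}=1/N$ if $g<\bar a$, and from the choice of $J^+$ otherwise.

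For a small constant $c_1$, put $G_j=\lceil c_1J_j/M\rceil$ if $p\ge2$, and $G_j=\lceil c_1J_j^{1-ap}/M\rceil$ if $p<2$. Choose disjoint blocks $\Psi_{j1},\dots,\Psi_{jM}$ of size $G_j$ at level $j$. Their total support has volume of order $\eta_j=MG_j/J_j$. The definition of $w$ gives
$$w_j\asymp J_j^{-a}\eta_j^{1/2-1/p},\qquad w_j\lesssim\eta_j^{1/2}.\tag{14}$$

For $\sigma\in\{\pm1\}^M$, define
$$\phi_i=\sum_{j=j_-}^{j_+}w_j\Psi_{ji},\qquad h_\sigma=\frac\lambda{\sqrt M}\sum_{i=1}^M\sigma_i\phi_i,\qquad\lambda=c_2L^{-1-1/q}.$$
By (14), $\|Q_jh_\sigma\|_p\lesssim\lambda J_j^{-a}$ and $\|Q_jh_\sigma\|_\infty\lesssim\lambda$. So (6) gives
$$\|h_\sigma\|_{B^s_{p,q}}+\|h_\sigma\|_\infty\lesssim c_2 .$$
The $\phi_i$ are orthogonal, with norms of order $\rho$.

### D.2 A Telescoping Operator

Assume $b_1>0$. Let $k(J)$ be the least $k$ with $2^{kd_z}\ge C_2J$, for a large constant $C_2$. Let $U_j$ be the linear map on $V_j$ sending the functions $J_j^{1/2}\omega_{j\ell}$ to instrument bumps of level $k(J_j)$. By (5), $\|U_jv\|_t\asymp\|v\|_t$.

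For $j_-\le j\le j_+$ and $i\le M$, choose a further instrument function $e_{ji}$:

- in case (i), a block of size $G_j$ at level $k(J_j)$;
- in case (ii), a single bump at level $k(K_j)$, where $K_j=M(1+j-j_-)\le J_j$.

At level $k$ we have requested $O(2^{kd_z}/C_2)$ bumps in total, so all of them can be chosen distinct.

With $\epsilon_{j_--1}=0$, define
$$H\Psi_{ji}=\frac{\epsilon_je_{ji}-\epsilon_{j-1}e_{j-1,i}}{w_j},$$
and let $H$ vanish on the orthogonal complement of the $\Psi_{ji}$. Let $R$ be the orthogonal projection onto the span of $1$ and the $\Psi_{ji}$. It commutes with every $Q_j$. Put
$$S=H+\sum_{j\ge0}J_j^{-b_0}U_jQ_j(I-R),\qquad S_j=SQ_j .$$
The summands of $S$ have mutually orthogonal ranges, consisting of odd functions. The range of $S_j$ lies in $V'_{k(J_j)}$. By telescoping and (13),
$$S1=0,\qquad S\phi_i=\epsilon_{j_+}e_{j_+i},\qquad\|S_j\|_{2\to2}\lesssim J_j^{-b_1}.\tag{15}$$

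**Lemma D.1.** *For $f\in V_k$, we have $\|f-\int f\|\lesssim J_k^{b_0}\|Sf\|$.*

*Proof.* Orthogonality of the ranges gives $\|(I-R)f\|\lesssim J_k^{b_0}\|Sf\|$. Write $Rf-\int f=\sum_{j,i}w_jy_{ji}\Psi_{ji}$, with $y_{ji}=0$ for $j>k\wedge j_+$. Then
$$Hf=\sum_{j,i}\epsilon_j(y_{ji}-y_{j+1,i})e_{ji}.$$
Since $y_{ji}=\sum_{l\ge j}(y_{li}-y_{l+1,i})$, Cauchy–Schwarz gives
$$\sum_iy_{ji}^2\le\|Hf\|^2\sum_{l=j_-}^{k\wedge j_+}\epsilon_l^{-2}\lesssim\rho^{-2}J_k^{2b_0}\|Sf\|^2 .$$
Multiply by $w_j^2$, sum over $j$, and use (13). ∎

### D.3 Realization as a Conditional Expectation

**Lemma D.2.** *In both cases there are a constant $\kappa>0$ and a joint density $\pi\ge1/4$ with uniform marginals, whose conditional expectation operator is $T=\kappa S+B$. The kernel of $B$ is even in each variable, and $T$ satisfies Assumptions 3 and 4. All constants are independent of $N$.*

*Proof.* For any such $T$, parity gives $\|Tf\|\ge\kappa\|Sf\|$, and the uniform marginals give $\|Tf\|\ge|\int f|$. The reverse link thus follows from Lemma D.1. It remains to construct $\pi$ and check the other two conditions. We identify operators with their kernels.

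*Case (i).* The blocks $\Psi_{ji},e_{ji},e_{j-1,i}$ have comparable support volumes, and each family is disjoint in $i$. Together with Lemma B.1 and (13), this gives $\|S_j\|_{t\to t}\lesssim J_j^{-b_1}$ for $t=1,\infty$. Expand the kernel in B-splines:
$$S_j(z,x)=\sum_{\ell',\ell}c_{\ell'\ell}\,\omega'_{k(J_j),\ell'}(z)\,\omega_{j\ell}(x).$$
By (5), these two operator norms are comparable to $J_j^{-1}$ times the largest absolute column sum and row sum of $(c_{\ell'\ell})$.

Replace the coefficients by their absolute values, and add the four reflections of the resulting kernel. This gives a kernel $\Gamma_j\ge|S_j|$ in $V'_{k(J_j)}\otimes V_j$ that is even in each variable. It satisfies $\|\Gamma_j\|_{t\to t}\lesssim J_j^{-b_1}$ for $t=1,\infty$, and hence for $t=2$.

Put $\Gamma=\sum_j\Gamma_j$, and choose $\kappa$ so that $\kappa\Gamma1\le1/2$ and $\kappa\Gamma^*1\le1/2$. Define
$$\pi(z,x)=\kappa(S+\Gamma)(z,x)+\frac{(1-\kappa\Gamma1(z))(1-\kappa\Gamma^*1(x))}{1-\kappa\langle1,\Gamma1\rangle}.$$
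The kernel series converge in $L^1$, and $\pi\ge1/4$. The marginals are uniform because $S1=0$ and $S^*1=0$.

If $f\perp V_k$, then $S_jf=\Gamma_jf=0$ for $j\le k$, and $\langle1-\kappa\Gamma^*1,f\rangle=-\kappa\langle1,\Gamma f\rangle$. Summing over $j>k$ proves the forward link. Finally, (6) shows that $S$ and $\Gamma$ map $L^2$ boundedly into $B^{b_1d_z}_{2,\infty}$. Hence so does $T$, which gives Assumption 4.

*Case (ii).* The inequalities following (5) give $\|S_j\|_{1\to\infty}\lesssim J_j\|S_j\|_{2\to2}\lesssim J_j^{1-b_1}$. As $b_1>1$, the kernel of $S$ is bounded. Take $\pi=1+\kappa S$ with $\kappa$ small. The forward link follows from (15).

To check smoothness, let $\|f\|_{B^s_{p,q}}\le1$. We have
$$\|(\langle f,\Psi_{ji}\rangle)_i\|_{\ell^p}\lesssim(G_j/J_j)^{1/2-1/p}\|Q_jf\|_p.\tag{16}$$
For $p\ge1$ this is Hölder's inequality on disjoint supports. For $p<1$, the hypothesis $ap\ge1$ gives $G_j=1$, and (16) follows from (5).

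By (16), $\|Q_j(I-R)f\|_p\lesssim\|Q_jf\|_p$. Lemma B.1 and (6) then bound $(S-H)f$ in $B^{s'}_{p,q}$, where $s'=(a+b_0)d_z$.

By (14), the right side of (16) is $O(M^{1/p-1/2}w_j)$. Therefore $\|HQ_jf\|_p\lesssim\epsilon_j(K_j/M)^{1/2-1/p}$, and
$$K_j^{a+b_0}\|HQ_jf\|_p\lesssim\rho M^a\,(M/J_j)^{b_0}(1+j-j_-)^{a+b_0+1/2}.$$
Here $\rho M^a\lesssim1$ and $M/J_j\le2^{-(j-j_-)}$. So the right side has bounded $\ell^t$ norm in $j$ for every $t>0$. Since $HQ_jf\in V'_{k(K_j)}$, (6) bounds $Hf$ in $B^{s'}_{p,q}$ as well. ∎

### D.4 Applying Assouad's Lemma

In every model below, $Y$ equals the conditional mean of $f_{\rm str}(X)$ given $Z$, plus independent standard normal noise. Then $\mathbb E[\xi\mid Z]=0$.

We use Assouad's lemma (Tsybakov, 2009, Theorem 2.12) in the following form. Suppose the structural functions are $f_0+h_\sigma$, and the data laws at neighboring $\sigma$ have Kullback–Leibler divergence at most one. Then the minimax risk is
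$$\gtrsim\frac{\lambda^2}M\sum_i\|\phi_i\|^2\asymp L^{-2-2/q}N^{-\alpha}.$$
Since $\phi_i$ is odd, $B\phi_i=0$. By (13) and (15), neighboring $\sigma,\sigma'$ satisfy
$$\|T(h_\sigma-h_{\sigma'})\|^2\lesssim\lambda^2/N.\tag{17}$$

**The case $n\le m$.** Keep $\pi$ fixed and take $f_0=0$. Only the law of $\mathcal D_2$ depends on $\sigma$. By (17), the divergence is $O(\lambda^2)$, which is at most one for small $c_2$.

**The case $m<n$.** Let $f_0$ be a small constant multiple of $x_1-1/2$, and put $\chi=f_0/\|f_0\|^2$. Then $\chi\in V_0$ and $R\chi=0$. Define
$$\pi_\sigma(z,x)=\pi(z,x)-(Th_\sigma)(z)\chi(x),\qquad T_\sigma f=T\big(f-\langle\chi,f\rangle h_\sigma\big).$$
For small $c_2$, $\pi_\sigma\ge1/8$ is a density with uniform marginals, and $T_\sigma$ is its conditional expectation operator. The displayed formula shows that $T_\sigma$ inherits Assumption 4. Moreover,
$$|\langle\chi,f\rangle|\lesssim\|Q_0(I-R)f\|\lesssim\|Sf\|\lesssim\|Tf\| .$$
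So $\|T_\sigma f-Tf\|\le\|Tf\|/2$ for small $c_2$, and both link conditions persist.

Now $T_\sigma(f_0+h_\sigma)=Tf_0$, so the law of $\mathcal D_2$ does not depend on $\sigma$. By (17), the $\chi^2$ divergence between neighboring densities $\pi_\sigma$ is $O(\lambda^2/m)$. The Kullback–Leibler divergence of the whole sample is again $O(\lambda^2)$.

**A fixed operator with $\gamma_0=\gamma_1$.** Use D.1 with $N=n$. Since $g=0$, we have $j_-=j_+$. The forward link gives $\|T\phi_i\|\lesssim\epsilon_{j_+}$, so (17) holds for the given $T$. The argument for $n\le m$ then applies. ∎

## E Evaluation of the Exponents and Proof of Corollary 3.3

If $p\ge2$ or $ap\ge1$, then $\bar a=a-\delta$ and the third constraint in (4) is redundant. The maximum is attained at
$$\Big(\frac1a,\ \frac{\bar a}{a(\bar a-g)}\Big)\quad\text{or}\quad\Big(0,\ \frac1{\bar a-g}\Big).$$
With $b_*=\gamma_*/d_x$, this gives $\Lambda=\max\{(1+2b_*)/a,\ 2b_*/\bar a\}$, and hence the first two rows of Table 1.

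If $p<2$, $ap<1$ and $g=0$, then $\bar a=ap/2$. The relevant vertices are $(1/a,1/a)$ and $((1-ap)/\bar a,\ 1/\bar a)$. They give the third row.

The first claim of Corollary 3.3 follows from Theorems 3.1 and 3.2. For the second, it suffices to show $\beta_1\wedge\beta_2\ge\alpha$. Here $a'-\delta'=a-\delta+b_0$, a quantity unchanged by the convention for $p<1$. Three cases cover the claim.

1. Suppose $a-\delta-g\ge1/2$. Then $\bar a=a-\delta\ge1/2$ and $2\theta(a'-\delta')\ge1$. Hence $\beta_1\wedge\beta_2\ge\theta\ge\alpha$.
2. Suppose $g=0$ and $p\ge2$. Then $\beta_1\ge2\theta a'/(2a'+1)=\alpha$ and $\beta_2=2a/(1+2b_1)\ge\alpha$.
3. Suppose $g=0$, $1\le p<2$ and $ap<1$. Using $\bar a(1+2\delta)=a$ and $a'=a+b_1$, we find
$$\frac2{\beta_1}=\frac{2a'b_1+b_1+\bar a(1+2\delta)}{a'\bar a}=\frac{1+2b_1}{\bar a}=\frac2{\beta_2}.$$
Thus $\beta_1=\beta_2=ap/(1+2b_1)\ge\alpha$. ∎
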